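# A short proof of the limit law of the likelihood ratio statistic under local alternatives in monotone function problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the likelihood ratio test for the value of a monotone function at an interior point, in conditionally parametric models with a smooth concave log-likelihood. Under local moment conditions, and with the slope of the function and the covariate density positive at that point, Banerjee (2005) found the limit law of the statistic under alternatives approaching the null at rate $n^{-1/3}$. We give a short proof of this theorem, with a sign in its drift corrected. The derivative of the profile log-likelihood is exactly the difference of the minima of two random walks, and the invariance principle and one exponential inequality give its limit. The argument uses neither the maximum likelihood estimators nor contiguity, and it covers the null hypothesis at the same time.

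*Key words:* greatest convex minorants, invariance principle, likelihood ratio statistic, local alternatives, monotone response model, profile likelihood

## 1. Introduction and background

The likelihood ratio statistic (LRS) for the value of a monotone function at a point does not have a $\chi^2$ limit. In many models it nevertheless has a null limit $\mathbb D$ that is free of nuisance parameters. This was discovered for current status data by Banerjee & Wellner (2001) and extended to monotone response models by Banerjee (2007). Theorem 3 of Banerjee (2005) gives the limit in these models under local alternatives, and is the subject of this paper.

The original proof builds on the null theory published in Banerjee (2007). There the constrained and unconstrained maximum likelihood estimators (MLEs) are characterized by implicit convex minorant equations. Their rate of convergence is established, the set on which they differ is localized, and the LRS is expanded over their blocks of constancy. The passage to alternatives then requires local asymptotic normality, Le Cam's lemmas, the joint limit of the two MLEs and a Brownian scaling argument. For current status data under the null, Groeneboom & Jongbloed (2015) gave another proof based on a Lagrange multiplier. It too ends by invoking the joint limit of the MLEs, which is also the route taken in the recent work of Sadhukhan *et al.* (2026).

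We work instead with the profile log-likelihood of the value being tested. This is a concave function of one real variable whose derivative can be written down explicitly, so no estimator has to be studied.

### The framework

Let $\{p(x,\theta):\theta\in\Theta\}$ be probability densities with respect to a measure $\mu$, where $\Theta$ is an open interval. We observe i.i.d. pairs $(X_i,Z_i)$, $1\le i\le n$. The covariate $Z_i$ has a Lebesgue density $p_Z$ on an interval, and given $Z_i=z$ the response $X_i$ has density $p(\cdot,\psi(z))$. The function $\psi$ is non-decreasing; the non-increasing case is obtained by changing the sign of the covariate. For an interior point $z_0$ and $\theta_0\in\Theta$, the LRS for $H_0:\psi(z_0)=\theta_0$ is $2\log\lambda_n$, where, with $l=\log p$,

$$
\log\lambda_n=\sup_{\psi}\sum_{i=1}^n l(X_i,\psi(Z_i))-\sup_{\psi(z_0)=\theta_0}\sum_{i=1}^n l(X_i,\psi(Z_i)). \tag{1}
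$$

Both suprema are over non-decreasing functions with values in $\Theta$.

Fix such a function $\psi_0$ satisfying $H_0$. At stage $n$ the data are generated by a non-decreasing $\Theta$-valued function of the form

$$
\psi_n(z)=\psi_0(z)+n^{-1/3}B_n\big(n^{1/3}(z-z_0)\big).
$$

### Assumptions

On the covariate and the alternatives we assume:

(a) $p_Z$ is continuous and positive at $z_0$.

(b) $\psi_0$ has a positive derivative at $z_0$.

(c) $B_n\to B$ uniformly on compact sets, where $B$ is bounded and continuous.

Dots denote derivatives in $\theta$. For some open interval $N\subset\Theta$ containing $\theta_0$ we also assume:

(C1) The set $\{x:p(x,\theta)>0\}$ is the same for all $\theta$. For $x$ in this set, $l(x,\cdot)$ is concave and three times differentiable.

(C2) For $\theta\in N$, $E_\theta\dot l(X,\theta)=0$ and $E_\theta\dot l(X,\theta)^2=-E_\theta\ddot l(X,\theta)=I(\theta)<\infty$. The function $I$ is continuous and positive at $\theta_0$.

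(C3) $\sup_{\theta\in N}|\dddot l(x,\theta)|\le M(x)$, and both $E_\theta M(X)$ and $E_\theta\ddot l(X,\theta)^2$ are bounded on $N$.

(C4) $\sup_{\theta\in N}E_\theta\big[\dot l(X,\theta)^2\,1\{|\dot l(X,\theta)|>y\}\big]\to0$ as $y\to\infty$.

(C5) With probability tending to one, the suprema in (1) are finite.

All of these hold in the setting of Banerjee (2005). Conditions (C1)–(C4) follow from (A1)–(A7) of that paper, where it is implicit that $\Theta$ is an interval and $I(\theta_0)>0$. Condition (C5) follows from the assumed existence of the MLEs. Condition (c) holds because the $B_n$ there are smooth, vanish outside a fixed interval $(-c,c)$ and converge uniformly.

Section 2 contains the theorem and its proof, followed by the four lemmas on which the proof rests. Section 3 contains some comments.

Besides the inequalities of Hoeffding and Kolmogorov, we use three classical results.

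*The invariance principle* (Prokhorov, 1956). Let $A_n(h)=\sum_i\zeta_{ni}1\{0<h_{ni}\le h\}$ for $0\le h\le K$, where the $h_{ni}$ are non-random and, for each $n$, the finitely many $\zeta_{ni}$ are independent and centred. Suppose that $\operatorname{Var}A_n(h)\to h$ uniformly, and that $\sum_iE[\zeta_{ni}^21\{|\zeta_{ni}|>y\}]\to0$ for every $y>0$. Then $A_n$ converges in distribution to standard Brownian motion in the supremum norm.

*Ville's inequality* (Ville, 1939). A non-negative supermartingale starting at $1$ ever exceeds $x>0$ with probability at most $1/x$.

*The approximation theorem* (Billingsley, 1999, theorem 3.2). In a metric space with distance $d$, suppose that $A_n^K\to_d A^K$ for each $K$ and that $A^K\to_d A$ as $K\to\infty$. If $\lim_K\limsup_nP\{d(A_n,A_n^K)>y\}=0$ for every $y>0$, then $A_n\to_dA$.

## 2. The LRS under local alternatives

Put $a=(I(\theta_0)p_Z(z_0))^{-1/2}$ and $b=\psi_0'(z_0)/2$, and define

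$$
D(h)=\int_0^hB(u)\,du,\qquad \phi(h)=\frac1b\Big(\frac ba\Big)^{4/3}D\Big(\Big(\frac ab\Big)^{2/3}h\Big).
$$

Integrals are oriented throughout, so that $\int_0^h=-\int_h^0$ for $h<0$. In Banerjee (2005), $D(h)$ appears without this minus sign when $h<0$; section 3 explains the slip.

Let $W$ be standard two-sided Brownian motion, and let

$$
Y(h)=W(h)+h^2+\phi(h).
$$

Write $g$, $g_-$ and $g_+$ for the right derivatives of the greatest convex minorants (GCMs) of $Y$ on $\mathbb R$, $(-\infty,0]$ and $[0,\infty)$, respectively. Set $g^0=g_-\wedge0$ on $(-\infty,0)$ and $g^0=g_+\vee0$ on $(0,\infty)$. The processes $g$ and $g^0$ are those denoted by $g_{1,1,\phi}$ and $g^0_{1,1,\phi}$ in Banerjee (2005).

**Theorem 1**

*Assume (a)–(c) and (C1)–(C5). Under the sequence $\psi_n$,*

$$
2\log\lambda_n\to_d\int\big\{g(h)^2-g^0(h)^2\big\}\,dh .
$$

*Proof of theorem 1.* We measure the covariate in units of $r_n=(a/b)^{2/3}n^{-1/3}$ and the parameter in units of $\varepsilon_n=br_n$. With this choice $nr_n\varepsilon_n^2I(\theta_0)p_Z(z_0)=1$. By (b) and (c),

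$$
f_n(h):=\frac{\psi_n(z_0+r_nh)-\theta_0}{\varepsilon_n}\to f(h):=2h+\phi'(h) \tag{2}
$$

uniformly on compact sets. As $\phi'$ is bounded, $f(h)\to\pm\infty$ when $h\to\pm\infty$, and $Y(h)/|h|\to\infty$ almost surely when $|h|\to\infty$. Write

$$
H_i=(Z_i-z_0)/r_n,\qquad J_i(h)=1\{0<H_i\le h\}-1\{h\le H_i<0\}.
$$

We first condition on the covariates, which we may take from a single i.i.d. sequence. The count $\sum_i|J_i(h)|$ is binomial, with mean asymptotic to $nr_np_Z(z_0)|h|$. By Hoeffding's inequality it differs from its mean by more than $yn^{2/3}$ with probability at most $2\exp(-2y^2n^{1/3})$. The Borel–Cantelli lemma shows that, almost surely,

$$
\varepsilon_n^2I(\theta_0)\sum_iJ_i(h)\to h \tag{3}
$$

for all rational $h$, and hence, by monotonicity, uniformly on compact sets. Fix a sequence of covariates satisfying (3), distinct from each other and from $z_0$. From here on, and in the lemmas, probabilities are conditional on this sequence. The $X_i$ are then independent, with parameters $\theta_{ni}=\theta_0+\varepsilon_nf_n(H_i)$.

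For $\theta_0+\varepsilon_nt\in\Theta$, define

$$
S_n(h,t)=\varepsilon_n\sum_i\dot l(X_i,\theta_0+\varepsilon_nt)J_i(h),\qquad
U_n(t)=\min_{h\ge0}S_n(h,t)-\min_{h\le0}S_n(h,t).
$$

By (C1), $U_n$ is continuous and non-increasing. Lemma 1 below shows that, when the suprema in (1) are finite, $\log\lambda_n$ equals

$$
\Lambda_n:=\sup_s\int_0^sU_n(t)\,dt,
$$

where $s$ ranges over the domain of $U_n$. The corresponding limit objects are

$$
U(t)=\min_{h\ge0}\{Y(h)-th\}-\min_{h\le0}\{Y(h)-th\},\qquad \Lambda=\sup_{s\in\mathbb R}\int_0^sU(t)\,dt. \tag{4}
$$

By lemma 4, $2\Lambda$ is the integral in the theorem. It therefore suffices to prove that $\Lambda_n\to_d\Lambda$ conditionally. Bounded convergence then removes the conditioning, and (C5) allows us to replace $\Lambda_n$ by $\log\lambda_n$.

Fix $T>0$. Define $U_n^K$ and $U^K$ like $U_n$ and $U$, but with the minima restricted to $|h|\le K$. A minimum is a continuous functional for the supremum norm, so lemma 2 gives $U_n^K\to_dU^K$ in $C[-T,T]$. Because $Y(h)/|h|\to\infty$, almost surely $U^K=U$ on $[-T,T]$ for all large $K$. By lemma 3 and (2), for every $y>0$,

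$$
\lim_{K\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{|t|\le T}|U_n(t)-U_n^K(t)|>y\Big\}=0 .
$$

The approximation theorem yields $U_n\to_dU$ in $C[-T,T]$.

The functional $\Phi_T(u)=\max_{|s|\le T}\int_0^su(t)\,dt$ is continuous on $C[-T,T]$, so $\Phi_T(U_n)\to_d\Phi_T(U)$. Also $\Phi_T(U)\to\Lambda$ as $T\to\infty$. Since $U_n$ is non-increasing, $\Lambda_n=\Phi_T(U_n)$ whenever $U_n(-T)>0>U_n(T)$. Hence

$$
\liminf_nP\{\Lambda_n=\Phi_T(U_n)\}\ge P\{U(-T)>0>U(T)\},
$$

and by lemma 4 the right side tends to $1$ as $T\to\infty$. A second application of the approximation theorem gives $\Lambda_n\to_d\Lambda$. ∎

### Technical lemmas

The first lemma identifies $U_n$ as the derivative of the profile log-likelihood. Its proof uses the dynamic programming recursion familiar from algorithms for isotonic regression (Rote, 2019; Yu *et al.*, 2020). On differentiation this becomes the recursion of Lindley (1952) for the extremum of a random walk.

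**Lemma 1**

*If the suprema in (1) are finite, then $\log\lambda_n=\Lambda_n$.*

*Proof.* Let $v$ be concave and continuously differentiable on $\Theta$, and suppose that $\bar v(\theta)=\sup_{u\ge\theta}v(u)$ is finite. Then $\bar v(\theta)=v(\theta)+\int_\theta^{\sup\Theta}(v'(u)\vee0)\,du$, so that

$$
\bar v'=v'\wedge0. \tag{5}
$$

In particular, $\bar v$ is again concave and continuously differentiable.

Let $l_1,\dots,l_k$ be the functions $l(X_i,\cdot)$ with $Z_i>z_0$, listed in increasing order of $Z_i$. Put $V_{k+1}=0$ and

$$
V_j(\theta)=\sup_{\theta\le u_j\le\dots\le u_k}\sum_{i=j}^kl_i(u_i)=\sup_{u\ge\theta}\{l_j(u)+V_{j+1}(u)\}.
$$

These suprema are finite, since giving the value $\theta$ to all the other observations produces a competitor in (1). By (5) and backward induction, $V_j'=(l_j'+V_{j+1}')\wedge0$. Therefore

$$
V_1'(\theta)=\min_{0\le j\le k}\sum_{i=1}^jl_i'(\theta).
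$$

To the left of $z_0$ the inequalities are reversed, and $v'\vee0$ replaces $v'\wedge0$ in (5). The corresponding supremum $\tilde V_1(\theta)$ thus has as its derivative the largest partial sum of the scores, summed leftwards from $z_0$.

The supremum of the log-likelihood subject to $\psi(z_0)=\theta$ is $L(\theta)=V_1(\theta)+\tilde V_1(\theta)$. As $J_i(h)\le0$ for $h\le 0$, we have shown that $(d/dt)L(\theta_0+\varepsilon_nt)=U_n(t)$. Finally, $\log\lambda_n=\sup_\theta L(\theta)-L(\theta_0)$. ∎

The next lemma is the usual linearization of a score.

**Lemma 2**

*For all $K,T>0$, the process $S_n(h,t)$ converges in distribution to $Y(h)-th$ in the supremum norm on $[-K,K]\times[-T,T]$.*

*Proof.* Only indices with $|H_i|\le K$ contribute. By (3) there are $O(\varepsilon_n^{-2})$ of them, and by (2) they satisfy $\theta_{ni}=\theta_0+O(\varepsilon_n)$ uniformly. Put $\xi_i=\dot l(X_i,\theta_{ni})$ and $\eta_i=-\ddot l(X_i,\theta_{ni})$. By (C2), $E\xi_i=0$ and $E\xi_i^2=E\eta_i=I(\theta_0)+o(1)$, uniformly over these indices. Taylor's formula gives

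$$
S_n(h,t)=\varepsilon_n\sum_i\xi_iJ_i(h)+\varepsilon_n^2\sum_i\eta_if_n(H_i)J_i(h)-t\,\varepsilon_n^2\sum_i\eta_iJ_i(h)+R_n(h,t).
$$

Here $\sup|R_n|$ is at most a constant multiple of $\varepsilon_n^3\sum_{|H_i|\le K}M(X_i)$, which has mean $O(\varepsilon_n)$ by (C3).

Consider the three normalized sums in turn. The first has variance tending uniformly to $|h|$ by (3), and it satisfies the Lindeberg condition by (C4). Its restrictions to $h\ge0$ and $h\le0$ are independent. By the invariance principle it converges in distribution to $W$.

The means of the second and third sums tend uniformly to $\int_0^hf(u)\,du=h^2+\phi(h)$ and to $h$, respectively. This follows from (2) and (3), on approximating the continuous function $f$ uniformly by step functions. In each of these two sums the variances of the summands add up to $O(\varepsilon_n^2)$, by (C3). Kolmogorov's inequality shows that each sum differs from its mean by $o_p(1)$, uniformly in $|h|\le K$. ∎

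The third lemma controls all the observations outside the window $|h|\le K$ at once. It is an exponential bound of the kind used for ruin probabilities. Concavity supplies the exponential moment, so no moment assumption is needed.

**Lemma 3**

*Fix $K,T>0$, and let $n$ be so large that $f_n(\pm K)$ and $U_n(\pm T)$ are defined. If $\kappa:=\min\{f_n(K),-f_n(-K)\}-T$ is positive, then for all $y>0$,*

$$
P\Big\{\sup_{|t|\le T}|U_n(t)-U_n^K(t)|>y\Big\}\le2e^{-\kappa y}.
$$

*Proof.* The scores are non-increasing in the parameter. Hence, for $|t|\le T$,

$$
0\le\min_{0\le h\le K}S_n(h,t)-\min_{h\ge0}S_n(h,t)\le\max_{h\ge K}\{S_n(K,t)-S_n(h,t)\}\le\max_{h\ge K}Q(h),
$$

where $Q(h)=-\varepsilon_n\sum_{K<H_i\le h}\dot l(X_i,\theta)$ and $\theta=\theta_0+\varepsilon_nT$.

Put $d_i=\theta_{ni}-\theta$. Concavity gives $p(x,\theta_{ni})\le p(x,\theta)\exp\{d_i\dot l(x,\theta)\}$, and therefore

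$$
E\exp\{-d_i\dot l(X_i,\theta)\}\le\int p(x,\theta)\,d\mu(x)=1 .
$$

If $H_i>K$, then $d_i\ge\kappa\varepsilon_n$ because $\psi_n$ is non-decreasing. Jensen's inequality for the concave power $\kappa\varepsilon_n/d_i$ then gives $E\exp\{-\kappa\varepsilon_n\dot l(X_i,\theta)\}\le1$. Thus $e^{\kappa Q(h)}$, $h\ge K$, is a supermartingale starting at $1$. By Ville's inequality, $P\{\max_{h\ge K}Q(h)>y\}\le e^{-\kappa y}$.

The minimum over $h\le0$ is treated in the same way, with $\theta=\theta_0-\varepsilon_nT$ and $Q(h)=\varepsilon_n\sum_{h\le H_i<-K}\dot l(X_i,\theta)$; now $d_i\le-\kappa\varepsilon_n$. The difference $U_n^K-U_n$ is the difference of the two non-negative errors just bounded, so it can exceed $y$ in absolute value only if one of them does. ∎

The last lemma is deterministic and puts the limit in its customary form. It rests on the switching relation between slopes and minimizers (Groeneboom, 1985).

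**Lemma 4**

*Let $Y$ be a continuous function with $Y(h)/|h|\to\infty$ as $|h|\to\infty$, and define $g$, $g^0$, $U$ and $\Lambda$ from $Y$ as above. Then $U$ is continuous and non-increasing, $U(t)\to\mp\infty$ as $t\to\pm\infty$, and*

$$
\int\{g(h)^2-g^0(h)^2\}\,dh=2\Lambda<\infty .
$$

*Proof.* Let $\tau_+(t)\ge0$ and $\tau_-(t)\le0$ be the largest minimizers in the two minima of (4). These minima are finite concave functions of $t$, with supergradients $-\tau_+(t)$ and $-\tau_-(t)$. So $U$ is locally Lipschitz, and $U'=\tau_--\tau_+\le0$ almost everywhere. For $t\ge0$,

$$
U(t)\le Y(1)-t-\min Y,\qquad U(-t)\ge\min Y-Y(-1)+t .
$$

This gives the limits of $U$. It follows that $U$ has a zero $\zeta$, and that $\Lambda=\int_0^\zeta U(t)\,dt$.

If $\tau$ minimizes $Y(h)-th$ on an interval, then the line of slope $t$ through $(\tau,Y(\tau))$ supports the GCM of $Y$ on that interval. The slope of this GCM is therefore at most $t$ to the left of $\tau$ and at least $t$ to the right. By the sign of $U$, a minimizer over the whole line is $\tau_-(t)$ when $t<\zeta$ and $\tau_+(t)$ when $t>\zeta$. Hence, for almost every $(h,t)$,

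$$
1\{g(h)>t\}=\begin{cases}1\{h>\tau_-(t)\},&t<\zeta,\\ 1\{h>\tau_+(t)\},&t>\zeta,\end{cases}
\qquad
1\{g^0(h)>t\}=\begin{cases}1\{h>\tau_-(t)\},&t<0,\\ 1\{h>\tau_+(t)\},&t>0.\end{cases}
$$

The two indicators agree unless $t$ lies between $0$ and $\zeta$. Thus, for almost every $h$,

$$
g(h)^2-g^0(h)^2=\int2t\,\big[1\{g(h)>t\}-1\{g^0(h)>t\}\big]dt=\int_0^\zeta2t\,1\{\tau_-(t)<h\le\tau_+(t)\}\,dt,
$$

whichever the sign of $\zeta$. Integrating over $h$ by Fubini's theorem, and then by parts using $U(\zeta)=0$, we obtain

$$
\int\{g(h)^2-g^0(h)^2\}\,dh=-\int_0^\zeta2t\,U'(t)\,dt=2\int_0^\zeta U(t)\,dt=2\Lambda. \qquad ∎
$$

## 3. Comments

Banerjee (2005) gives the drift for $h\le0$ as $\int_{-c\vee h}^0B(u)\,du$, the negative of our $D(h)$. The drift is obtained there, in the proof of lemma 1, as a covariance involving the factor $1\{Z\le z_0+hn^{-1/3}\}-1\{Z\le z_0\}$. For $h<0$ this factor equals $-1$ wherever it is non-zero. Once that sign is retained, the calculation in that paper also gives $\int_0^hB(u)\,du$.

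Taking $B_n=0$ in theorem 1 recovers the null limit $\mathbb D$ of Banerjee & Wellner (2001) and Banerjee (2007). Lemma 4 then gives the representation

$$
\mathbb D=_d2\max_s\int_0^s\{m_1(t)-m_2(-t)\}\,dt,
$$

where $m_1$ and $m_2$ are independent copies of the process $t\mapsto\min_{h\ge0}\{W(h)+h^2-th\}$. Since contiguity plays no part, $B$ need not have compact support or be square integrable. For example, the shifts $\psi_0+\gamma n^{-1/3}$ are covered whenever they take values in $\Theta$. The other results of Banerjee (2005), on contiguity, the limit of the MLEs and fixed alternatives, are neither used nor reproved here.

The closest antecedent of $U_n$ that we know is the Lagrange multiplier of Groeneboom & Jongbloed (2015, lemma 2.2). In the current status model it agrees with $U_n(0)$, up to normalization and the treatment of one observation. They use it to construct and control the constrained MLE, whereas we let the hypothesized value vary and integrate. Treating an isotonic problem one level at a time is also a known device; see Jordan *et al.* (2022). Ren (2026) uses the extrema of two independent partial sum processes to study the distribution of a monotone least squares estimator. Finally, the use of concavity to pass from local convergence to convergence of a global maximum is standard in parametric problems; see Pollard (1991).
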